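# The Price of Forward Sector Propagation: Depth-Independent Limits for tanh Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive Lur'e certificates accept a neural controller when a linear sector, propagated forward through the network neuron by neuron, fits inside a stability sector of the plant. We determine how much this propagation must lose for tanh networks on a box $[0,\bar y]$, when depth, width, weights and activation relaxations are all chosen optimally. For continuous target laws in a sector of unit width, approximated to uniform accuracy $\varepsilon$, the worst-case width of the best propagated sector is $\Theta(\log(1/\varepsilon))$. One target gives the lower bound for all $\varepsilon$, and three hidden layers attain the upper bound. Without biases, the worst case is infinite for every $\varepsilon<1/2$. In that setting the rule of Montazeri and Siami always returns a width of at least one third of the range of the network's gradient, and this constant is sharp. Propagating the dead zone $v-\tanh v$ instead removes the loss for suitably built zero-bias networks.

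## I. Introduction

A neural network (NN) controller can enter a safety-critical loop only after verification, so the verifier decides which feedback laws are available. A conservative verifier does little harm if every good law can be reimplemented by a network that it accepts. The harm is lasting if some laws are out of reach of every network.

NN feedback loops are often verified with quadratic constraints and semidefinite programming [4]. For positive plants, Montazeri and Siami [1] give a much cheaper method, building on [2] and on the positive Aizerman theorem [3]. They propagate a sector $\gamma_1y\le\Phi(y)\le\gamma_2y$ through the network. Two matrix conditions then cover all delays and all plants in an interval family. The controller enters this test only through $\gamma_1$ and $\gamma_2$. We ask how narrow this sector can be made by improving both the relaxation and the network.

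For interval bound propagation, the answer to the analogous question is favorable. Every continuous function has approximating networks with nearly exact interval bounds [5], including tanh networks [6]. The negative results in [7]–[9] concern exact bounds, restricted depth or particular networks, so they do not exclude a better approximant.

The closest results in spirit are the depth-independent limitations of ReLU networks whose Lipschitz constant is certified by weight norms [10], [11]. We borrow from them the strategy of tracking a variation-type quantity through the layers. Their quantity does not apply here, because a biased tanh neuron can have a narrow sector and an arbitrarily large slope.

Our results concern single-output tanh networks with any number of inputs, on a box with a corner at the origin. The contributions are:

**1) A Hidden Slope Bound:** With zero biases, the rule of [1] returns a sector at least one third as wide as the range of the gradient. The constant is sharp (Theorem 1).

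**2) An Obstruction for All Forward Relaxations:** Sharp changes of gain at well-separated input scales add up in the propagated width, at any depth and with any biases (Theorem 2).

**3) The Worst-Case Price:** For accuracy $\varepsilon<1/2$, the unavoidable inflation of the sector is infinite with zero biases and $\Theta(\log(1/\varepsilon))$ with biases (Theorems 3 and 4).

**4) A Lossless Alternative:** Every continuous sector-bounded law has arbitrarily accurate zero-bias approximants for which dead-zone propagation certifies the original sector (Theorem 5).

The obstruction already appears on the benchmark plant of [1]. There, a gain schedule moving from $-2.4$ to $-2.9$ lies inside the stability sector. Yet no zero-bias tanh network that follows it within $0.04$ passes the test with a forward-propagated sector.

### A. Notation

Inequalities, intervals and absolute values of vectors are entrywise. We write $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$. Gradients and sector bounds are row vectors. The length of a real interval $J$ is $|J|$, and $\|\cdot\|$ is the supremum norm on the input box.

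## II. Problem Statement and Motivation

### A. Problem Description

Consider the delayed Lur'e system
$$\dot x(t)=A_0x(t)+A_1x(t-\tau)+B\,\Phi(Cx(t-\tau)),\qquad A_i\in[\underline A_i,\overline A_i].\tag{1}$$
The controller $\Phi:\mathbb R^p\to\mathbb R$ is a feedforward tanh network with a linear output layer and $\Phi(0)=0$. It is analyzed on $\Gamma=[0,\bar y]$, where $\bar y>0$.

We measure every signal from its value at $y=0$. Each neuron then computes
$$\omega=\phi_c(\nu),\qquad \phi_c(v)=\tanh(v-c)+\tanh c,\tag{2}$$
where $-c$ is its equilibrium pre-activation. Each $\nu$, and the output, is a linear combination of the signals of the preceding layer. The network is *zero-bias* if every $c$ is zero. This is the setting of [2] and of the examples in [1]. The bias step of [1] requires a box that excludes the origin, and the shift (2) avoids that restriction.

Fix rows $\Sigma_1<\Sigma_2$, put $\Delta=\Sigma_2-\Sigma_1$, and scale the output so that $\Delta\bar y=1$. A *target* is a continuous function $f$ with $\Sigma_1y\le f(y)\le\Sigma_2y$ on $\Gamma$. We write
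$$s=\Delta y,\qquad g=f-\Sigma_1y,\qquad\text{so that}\quad 0\le g\le s\le1 .$$

The *price* $P(f,\varepsilon)$ is the infimum of all $R$ for which some network with $\|\Phi-f\|\le\varepsilon$ has a propagated sector (Definition 1) satisfying $\gamma_2-\gamma_1\le R\Delta$. Restricting to zero-bias networks defines $P_0(f,\varepsilon)$. A universal approximation theorem like those of [5], [6] would give $P(f,\varepsilon)\le1$.

### B. Challenges and Why Existing Results Do Not Apply

A badly analyzed network says nothing about the price, since another network may compute almost the same function. Later layers can also repair a loose sector.

With ReLU activations the repair is immediate. If $G$ approximates $g$, then so does $\mathrm{ReLU}(s-\mathrm{ReLU}(s-G))$. The relaxation $[L,U]\mapsto[0,U^+]$ certifies the sector $[0,\Delta]$ for this network. Biased tanh neurons can shrink a loose sector as well, and Theorem 4 uses this. A lower bound must therefore survive arbitrarily many such repairs.

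## III. Preliminaries and Background

### A. Positive Systems

Suppose that $\underline A_0$ is Metzler, $B,C\ge0$, and $\gamma_1y\le\Phi(y)\le\gamma_2y$ on $\Gamma$. The delay-independent test of [1, Thm. 4] for (1) is
$$\underline A_1+B\gamma_1C\ge0,\qquad \overline A_0+\overline A_1+B\gamma_2C\ \text{ is Hurwitz}.\tag{3}$$
We use (3) only in Section V.

### B. NN Sector Bounds

The following definition keeps the weight step of [1] and allows the activation step to be chosen freely.

**Definition 1 (Propagated Sector).** A *forward propagation* assigns a lower and an upper row to every signal. The input $y_j$ receives $[e_j^\top,e_j^\top]$, and the other bounds obey two rules.

**(A)** If $\omega_j$ has bounds $[L_j,U_j]$, then $\sum_jW_j\omega_j$ receives
$$L=\sum_j(W_j^+L_j+W_j^-U_j),\qquad U=\sum_j(W_j^+U_j+W_j^-L_j).$$

**(B)** If $\nu$ has bounds $[L,U]$, then $\phi_c(\nu)$ receives any $[L',U']$ such that
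$$L'y\le\phi_c(v)\le U'y\qquad\text{for all }y\in\Gamma,\ v\in I\cap[Ly,Uy].$$
Here $I$ is any interval that contains $\nu(\Gamma)$ and has $0$ in its interior.

The bounds $[\gamma_1,\gamma_2]$ of the output form a *propagated sector*.

By induction, all assigned bounds are valid on $\Gamma$. The interval $I$ may come from any range analysis, however accurate. The condition on its interior prevents it from supplying the sign of $\nu$ on all of $\Gamma$ when $[L,U]$ does not. For $\nu=\Phi-\Sigma_1y$, that sign is the very sector inequality to be proved.

For zero-bias networks, Steps A and B of [1] take the following form. Interval arithmetic gives a box $[\underline\nu,\overline\nu]\ni0$ for each pre-activation. Let $r=\max\{|\underline\nu|,\overline\nu\}$ and $\beta=\tanh(r)/r$, with $\beta=1$ if $r=0$. Then
$$[L',U']=\begin{cases}[\beta L,\,U]&\text{if }\underline\nu=0,\\ [L,\,\beta U]&\text{if }\overline\nu=0,\\ [-|L|,\,|U|]&\text{otherwise.}\end{cases}\tag{4}$$

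**Lemma 1.** *Rule (4) satisfies (B). Moreover, $[\kappa L,\kappa U]\subseteq[L',U']$ for all $\kappa\in[\beta,1]$.*

*Proof.* We claim that a signal whose box has lower endpoint $0$ has $L\ge0$, and that one whose box has upper endpoint $0$ has $U\le0$. This holds for the inputs and is preserved by (4). It is preserved by (A) because $\underline\nu=\sum_j(W_j^+\underline\omega_j+W_j^-\overline\omega_j)$ is a sum of nonpositive terms, and so vanishes only if every term does. The upper endpoint is symmetric.

The inclusion now follows from (4). For (B), let $I$ be the box, extended to infinity on any side where its endpoint is $0$. By the claim, every admissible $v$ still lies in the box. Hence $\tanh v=\kappa v$ for some $\kappa\in[\beta,1]$. ∎

We also need a standard density argument [12].

**Lemma 2.** *Zero-bias networks with one hidden layer are dense in the continuous functions on $\Gamma$ that vanish at $0$.*

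*Proof.* Such a function extends to an odd continuous function on $\Gamma\cup(-\Gamma)$, so it is a uniform limit of odd polynomials. These are spanned by the powers $(w^\top y)^k$ with $k$ odd. Each such power is a nonzero multiple of $\partial_t^k\tanh(t\,w^\top y)|_{t=0}$, which is a uniform limit of finite differences in $t$. ∎

## IV. Main Results

We first prove two inequalities that constrain propagated sectors at every depth. We then use the second one to determine the worst-case price. The last subsection gives a method outside Definition 1 that avoids this price.

### A. Obstructions for Propagated Sectors

**Theorem 1 (Factor Three).** *Let $\Phi$ be zero-bias, and let $[\gamma_1,\gamma_2]$ be computed by (A) and (4). For all $y,y'\in\Gamma$,*
$$\gamma_1\le\tfrac13\nabla\Phi(y)+\tfrac23\nabla\Phi(0)\le\gamma_2,\qquad\text{and hence}\qquad \gamma_2-\gamma_1\ge\tfrac13\,|\nabla\Phi(y)-\nabla\Phi(y')|.$$
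*The last constant cannot be increased.*

*Proof.* For a signal $h$, put $D_yh=\frac13\nabla h(y)+\frac23\nabla h(0)$. We show by induction that $D_yh$ lies between the bounds of $h$ for every $y\in\Gamma$. This holds for the inputs and is preserved by (A).

Let $\omega=\tanh\nu$ and $t=\tanh|\nu(y)|$. The chain rule gives
$$D_y\omega=(1-t^2)D_y\nu+\tfrac23t^2D_0\nu\in[\kappa L,\kappa U],\qquad \kappa=1-t^2/3.$$
Since $2k+1\le3^k$,
$$|\nu(y)|=\sum_{k\ge0}\frac{t^{2k+1}}{2k+1}\ge\frac{t}{1-t^2/3}.$$
Thus $\kappa\in[\beta,1]$, and Lemma 1 completes the induction.

For sharpness, take $\Phi(y)=\tanh y$ on $[0,r]$ and let $r\to0$. The width is $1-\tanh(r)/r\sim r^2/3$, while the slope varies by $\tanh^2r\sim r^2$. ∎

To handle all relaxations and biases, we replace gradients by chords. For $0<a<b\le1$ and $h:[0,1]\to\mathbb R$, define
$$\Lambda h=\lambda h(b)-(\lambda-1)h(a),\qquad \lambda=\frac{1-a}{b-a}\ge1,\qquad \mu(a,b)=\frac1{\lambda b}=\frac{b-a}{b(1-a)}.$$
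Thus $\Lambda h$ is the height at $t=1$ of the line through $(a,h(a))$ and $(b,h(b))$. We track how far this height falls outside the propagated sector.

Call $\chi\in C^1(\mathbb R)$ *saturating* if $\chi(0)=0$, $\chi'(0)=1$, $\chi'\ge0$, and $\chi$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$.

**Lemma 3.** *Let $\chi$ be saturating, and let $Lt\le\nu(t)\le Ut$ on $[0,1]$. Put $J_0=[\min\{L,\chi(L)\},\max\{U,\chi(U)\}]$. Then*
$$\operatorname{dist}(\Lambda(\chi\circ\nu),J_0)\le\operatorname{dist}(\Lambda\nu,[L,U]).$$

*Proof.* Let $\pi$ be the affine function that agrees with $\chi$ at $\nu(a)$ and $\nu(b)$, or the tangent if these points coincide. Its slope lies in $[0,1]$. With $\zeta=\Lambda\nu$, we have $\Lambda(\chi\circ\nu)=\pi(\zeta)$. By the symmetry $\nu\mapsto-\nu$, $\chi\mapsto-\chi(-\,\cdot\,)$, it suffices to prove
$$\pi(\zeta)\ge\min\{L,\chi(L)\}-(L-\zeta)^+.$$

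Suppose $L>0$, so that $\nu(a),\nu(b)>0$. Let $\hat\chi$ equal $\chi$ on $[0,\infty)$ and the identity on $(-\infty,0]$. This function is concave, nondecreasing and 1-Lipschitz. Since $\lambda\ge1$, the point $\zeta$ is not strictly between $\nu(a)$ and $\nu(b)$. Hence
$$\pi(\zeta)\ge\hat\chi(\zeta)\ge\chi(L)-(L-\zeta)^+.$$

Suppose $L\le0$, and let $v=\min\{\nu(a),\nu(b)\}\ge L$. If $v\le0$, then $\pi(v)=\chi(v)\ge v$. If $v>0$, then $\pi(0)\ge0$ by concavity. In both cases the nonincreasing function $\pi-\mathrm{id}$ is nonnegative at some point of $[L,\infty)$. Therefore $\pi(L)\ge L$, and $\pi(\zeta)\ge L-(L-\zeta)^+$. ∎

A biased neuron is not saturating. However, its excess slope matters at essentially one input scale.

**Lemma 4.** *Let $c\ge0$ and $d=\operatorname{sech}^2c$. Then $\phi_c=d\chi+\rho$, where $\chi$ is saturating and equals the identity on $[0,2c]$. The function $\rho$ vanishes on $(-\infty,0]$ and satisfies*
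$$0\le\rho\le2\rho(c),\qquad \rho(\kappa v)\le2\kappa^2\rho(v)\quad\text{for }\kappa\in[0,1],\ v\in[0,c].$$

*Proof.* Set
$$\chi(v)=\int_0^v\min\{1,\phi_c'/d\},\qquad \rho(v)=\int_0^v(\phi_c'-d)^+.$$
The derivative $\phi_c'$ is unimodal, symmetric about $c$, and at least $d$ exactly on $[0,2c]$. This gives every claim except the last.

For $0<v\le c$ we have $\rho'(v)=F(c^2)-F((c-v)^2)$, where $F(x)=\tanh^2\sqrt x$. The derivative $F'(x)=(\tanh\sqrt x/\sqrt x)\operatorname{sech}^2\sqrt x$ decreases, so $F$ is concave. Its difference quotient $\rho'(v)/(v(2c-v))$ is therefore nondecreasing in $v$. Hence
$$\rho'(\kappa v)\le\kappa\,\frac{2c-\kappa v}{2c-v}\,\rho'(v)\le2\kappa\rho'(v).$$
Integrating gives $\rho(\kappa v)=\kappa\int_0^v\rho'(\kappa x)\,dx\le2\kappa^2\rho(v)$. ∎

**Theorem 2 (Gain Changes Add Across Scales).** *Let $[\gamma_1,\gamma_2]$ be any propagated sector of a tanh network $\Phi$. Fix $z\in\Gamma$, and put $\theta(t)=\Phi(tz)/t$ and $w=(\gamma_2-\gamma_1)z$.*

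**(I)** *If $\Phi$ is zero-bias and $0<a<b\le1$, then*
$$|\theta(b)-\theta(a)|\le\mu(a,b)\,w.$$

**(II)** *For arbitrary biases, if $0<a_k<b_k\le1$ and $b_{k+1}\le b_k/2$, then*
$$\sum_{k=1}^N|\theta(b_k)-\theta(a_k)|\le\Big(6+3\sum_{k=1}^N\mu(a_k,b_k)\Big)\,w.$$

*Proof.* Restrict all signals to $y=tz$ with $t\in[0,1]$, and multiply all rows by $z$. Each signal $h$ now has a real interval $J_h$ as its bounds, and (A) and (B) still hold. Let $\Lambda_k,\lambda_k,\mu_k$ belong to the pair $(a_k,b_k)$, and put
$$M=\sum_k\mu_k,\qquad E(h)=\sum_k\mu_k\operatorname{dist}(\Lambda_kh,J_h).$$
We prove by induction that
$$E(h)\le C_0|J_h|,\tag{5}$$
where $C_0=6+2M$ in general and $C_0=0$ for zero-bias networks. The inputs are linear in $t$, so they have $E=0$.

*Step A: weights.* If $h=\sum_jW_j\omega_j$, then $J_h=\sum_jW_jJ_{\omega_j}$. Therefore
$$E(h)\le\sum_j|W_j|E(\omega_j),\qquad |J_h|=\sum_j|W_j|\,|J_{\omega_j}|,$$
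and (5) is preserved.

*Step B: activation.* Let $\omega=\phi_c(\nu)$, $J_\nu=[L,U]$ and $J_\omega=[L',U']$. Since $\phi_{-c}(-v)=-\phi_c(v)$, we may assume $c\ge0$. Write $\phi_c=d\chi+\rho$ as in Lemma 4.

Apply (B) with $v=Lt$ and with $v=Ut$, and let $t\downarrow0$. This gives
$$L'\le dL,\qquad U'\ge dU.\tag{6}$$
If $L>0$, then $L\in(0,\nu(1)]\subseteq I$, and the case $U<0$ is symmetric. So (B) at $t=1$ gives
$$L'\le\phi_c(L)\ \text{ if }L>0,\qquad U'\ge\phi_c(U)\ \text{ if }U<0.\tag{7}$$

Let $m=\max_t\nu(t)\ge0$ and $v_0=\min\{m,c\}$. If $v_0=0$, then $\rho$ vanishes on $(-\infty,m]$, and we set $\delta=0$ and $t_0=1$. Otherwise $U\ge m\ge v_0>0$, and we set
$$t_0=v_0/U\in(0,1],\qquad \delta=\rho(v_0)/t_0 .$$
In the latter case, (B) at $t=t_0$ and $v=v_0$ gives $U't_0\ge dv_0+\rho(v_0)$, that is, $U'\ge dU+\delta$. Together with (6), this shows in both cases that
$$|J_\omega|\ge d\,|J_\nu|+\delta.\tag{8}$$

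It remains to charge the effect of $\rho$ to the extra width $\delta$. If $v_0>0$, Lemma 4 gives
$$\rho(v)\le2\rho(v_0)\min\{1,(v^+/v_0)^2\}\qquad\text{for all }v\le m,$$
because $v_0<v\le m$ forces $v_0=c$. Since $\nu(t)\le Ut$, we obtain in both cases
$$0\le\rho(\nu(t))\le2\delta t_0\min\{1,t^2/t_0^2\}.$$
Put $r_k=\min\{b_k/t_0,\,t_0/b_k\}$. Both $\rho(\nu(a_k))$ and $\rho(\nu(b_k))$ lie in $[0,2\delta b_kr_k]$. As $\mu_k\lambda_kb_k=1$, it follows that
$$\mu_k|\Lambda_k(\rho\circ\nu)|\le2\delta r_k .$$

Split the indices according to whether $b_k\ge t_0$. Let $r$ and $r'$ be the largest $r_k$ in the two groups, with the value $0$ for an empty group. Each group is dominated by a geometric series of ratio $1/2$. Also $r,r'\le1$ and $rr'\le1/2$. Hence $\sum_kr_k\le2(r+r')\le2(1+rr')\le3$, and
$$\sum_k\mu_k|\Lambda_k(\rho\circ\nu)|\le6\delta.\tag{9}$$

Next, the interval $J_0$ of Lemma 3 satisfies
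$$dJ_0\subseteq[L'-2\delta,\,U'].\tag{10}$$
Indeed, the upper endpoint of $dJ_0$ is $dU$ if $U\ge0$ and $\phi_c(U)$ if $U<0$. Its lower endpoint is $dL$ if $L\le0$ and $\phi_c(L)-\rho(L)$ if $L>0$. In the last case $L\le m$, so $\rho(L)\le2\delta$. Thus (6) and (7) imply (10).

Combining Lemma 3 with (9) and (10) yields
$$E(\omega)\le d\,E(\nu)+(6+2M)\delta .$$
By (8), this proves (5) with $C_0=6+2M$. In a zero-bias network $\delta=0$ at every neuron, so $E$ remains zero.

*Network-level bound.* Apply $\Lambda_k$ to $\Phi(tz)-\theta(a_k)t$. Since $\theta(a_k)\in J_\Phi$, we get
$$|\theta(b_k)-\theta(a_k)|=\mu_k|\Lambda_k\Phi-\theta(a_k)|\le\mu_k\big(\operatorname{dist}(\Lambda_k\Phi,J_\Phi)+w\big).$$
By (5), the sum over $k$ is at most $(C_0+M)w$. This proves both parts. ∎

**Remark 1.** The proofs of Theorems 1 and 2 also allow skip connections. They do not cover verifiers that split $\Gamma$, substitute bounds backward through the layers, or solve a semidefinite program.

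### B. The Price of Certified Approximation

We treat the two classes of networks in turn.

#### C1 - Zero-Bias Networks

**Theorem 3.** *For every $0<\varepsilon<1/2$, the supremum of $P_0(f,\varepsilon)$ over all targets is infinite.*

*Proof.* Let $2\varepsilon<a<b<1$. Choose a continuous $\vartheta:[0,1]\to[0,1]$ with $\vartheta(a)=0$ and $\vartheta(b)=1$, and set $f=\Sigma_1y+s\,\vartheta(s)$. On the ray through $z=\bar y$ we have $s=t$, so $\|\Phi-f\|\le\varepsilon$ implies
$$|\theta(t)-\Sigma_1\bar y-\vartheta(t)|\le\varepsilon/t.\tag{11}$$
If $\gamma_2-\gamma_1\le R\Delta$, Theorem 2(I) gives
$$R\ge w\ge\frac{1-\varepsilon/a-\varepsilon/b}{\mu(a,b)}.$$
The right side tends to infinity as $a\uparrow b$. ∎

The linear gain $(\Sigma_1+\Sigma_2)/2$ approximates every target within $1/2$. Thus, under any fixed cap on the propagated width, zero-bias networks have no better worst-case accuracy than a single linear gain.

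#### C2 - Networks with Biases

**Theorem 4 (Logarithmic Price).**

**(I)** *There is a target $f$ such that, for every $0<\varepsilon<1/2$,*
$$P(f,\varepsilon)\ge\tfrac17\big(\log_2(1/\varepsilon)-5\big).$$

**(II)** *For every target $f$ and every $0<\varepsilon<1/2$,*
$$P(f,\varepsilon)\le\ln(1/\varepsilon)+3,$$
*and three hidden layers suffice.*

*Proof. Lower bound.* For $k\ge1$, put $b_k=2^{-k}$ and $a_k=(1-2^{-k-3})b_k$. Choose a continuous $\vartheta:(0,1]\to[0,1]$ with $\vartheta(a_k)=0$ and $\vartheta(b_k)=1$. Then $f=\Sigma_1y+s\,\vartheta(s)$, with $f(0)=0$, is a target.

We have $\mu(a_k,b_k)\le2^{-k-2}$, so the factor in Theorem 2(II) is less than $7$. Also $1/a_k+1/b_k\le3\cdot2^k$. Taking $z=\bar y$ and using (11), we find
$$7R\ge7w\ge N-6\varepsilon2^N .$$
With $N=\lfloor\log_2(1/\varepsilon)\rfloor-2$, the right side is at least $\log_2(1/\varepsilon)-5$. If this $N$ is not positive, the claim is trivial.

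*Upper bound.* As in [6], we use steep sigmoids as steps. Let $n=\lceil5/\varepsilon\rceil$, and note that
$$H_n:=\sum_{i=1}^n\frac1i\le1+\ln n<\ln(1/\varepsilon)+3.$$
Define
$$\sigma_i(v)=\tfrac12\phi_{Ki/n}(Kv),\qquad S_K=\frac1n\sum_{i=1}^n\sigma_i.$$
The function $S_K$ is increasing. As $K\to\infty$, its value at $(j+\frac12)/n$ tends to $j/n$ for $0\le j\le n$, and its limits at $-\infty$ and $+\infty$ tend to $0$ and $1$. For large $K$, it is therefore uniformly within $2/n$ of the projection of $\mathbb R$ onto $[0,1]$.

Moreover, $\sigma_i<1$, and $\sigma_i'\to0$ uniformly on $(-\infty,v]$ for each $v<i/n$. Hence there are numbers $\eta_K\to0$ such that
$$0\le\frac{\sigma_i(v)}{v}\le\begin{cases}n/i+\eta_K,&v>0,\\ \eta_K,&v<0.\end{cases}$$
Rules (B) and (A) therefore allow $S_K$ to transform bounds by
$$[L,U]\longmapsto[\eta_KL^-,\ (H_n+\eta_K)U^+].\tag{12}$$
This nearly erases a loose lower bound. We apply it twice, once for each side of the sector.

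By Lemma 2, choose a zero-bias network $G$ with one hidden layer and $\|G-g\|\le\varepsilon/10$. Fix any propagated sector for $G$, and set
$$\Phi=\Sigma_1y+S_{K'}\big(s-S_K(s-G)\big).$$
Both $s-g$ and $g$ take values in $[0,1]$, so for large $K$ and $K'$,
$$\|\Phi-f\|\le4/n+\varepsilon/10<\varepsilon.$$
By (12), the upper bound of $s-S_K(s-G)$ tends to $\Delta$ as $K\to\infty$. Fix a large $K$ and then let $K'$ grow. The propagated sector of $\Phi$ comes arbitrarily close to $[\Sigma_1,\Sigma_1+H_n\Delta]$.

This network has three hidden layers and direct links from $y$. To remove the links, pass each $y_j$ through one *carry neuron* $h\mapsto\tanh(\eta h)/\eta$ per layer. Under (4), a carry neuron maps $[L,U]$ to $[\beta L,U]$, where $\beta\to1$ as $\eta\to0$. Both the network and its bounds converge as $\eta\to0$. Our inequalities are strict and $\Delta>0$, so a small $\eta$ suffices. ∎

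**Remark 2.** The gain of the target in (I) jumps across the sector once per octave. This is the pattern of a logarithmic quantizer, a standard application of sector bounds [13]. In the worst case, arbitrary depth improves on three hidden layers by at most a constant factor as $\varepsilon\to0$.

### C. Dead-Zone-Based Method

We now leave Definition 1 by using the classical loop transformation for saturations [14]. Let $\psi(v)=v-\tanh v$. In a zero-bias network, substitute $\tanh\nu=\nu-\psi(\nu)$ at every neuron and collect terms. Each pre-activation, and the output, takes the form
$$m_0y+\sum_jm_j\psi(\nu_j).$$
The sum runs over all earlier neurons, and the coefficients come from products of weight matrices.

*Dead-zone propagation* applies (A) to these expressions in layer order. If $\nu_j$ has bounds $[L_j,U_j]$, then $\psi(\nu_j)$ receives
$$[\kappa_jL_j^-,\ \kappa_jU_j^+],\qquad \kappa_j=\psi(r_j)/r_j,\qquad r_j=\max\{U_j^+\bar y,\,-L_j^-\bar y\},\tag{13}$$
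with $\kappa_j=0$ if $r_j=0$. These bounds are valid because $\psi(v)/v$ is even, nonnegative and increasing in $|v|$. No optimization problem is solved.

**Theorem 5.** *For every target $f$ and every $\varepsilon>0$, there is a zero-bias tanh network with $\|\Phi-f\|\le\varepsilon$ whose dead-zone sector is contained in $[\Sigma_1,\Sigma_2]$.*

*Proof.* Assume $\varepsilon<1$ and put $\varepsilon'=\varepsilon/3$. By Lemma 2, choose a zero-bias network $X$ with $\|X-(2g-s)\|\le\varepsilon'$. Its dead-zone sector lies in $[-R\Delta,R\Delta]$ for some $R>1$. We scale $X$ down and then amplify it without widening its certified sector.

For $K\ge1$, put $\alpha=K/\psi(K)$ and $N=\lceil2K\ln R\rceil$. Since $\ln\alpha\ge\tanh(K)/K\ge1/(2K)$, we have $\alpha^N\ge R$. Define
$$T_s(\xi)=\frac{\psi(K(s+\xi)/2)-\psi(K(s-\xi)/2)}{\psi(K)},\qquad \xi_0=\alpha^{-N}X,\qquad \xi_{k+1}=T_s(\xi_k),$$
$$\Phi=\tfrac12(\Sigma_1+\Sigma_2)y+\tfrac12(1-\varepsilon')\xi_N .$$

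*Sector.* The bounds of $\xi_0$ lie in $[-\Delta,\Delta]$. Suppose that those of $\xi_k$ do too. Then $K(s\pm\xi_k)/2$ have bounds in $[0,K\Delta]$, and (13) places their dead zones in $[0,\psi(K)\Delta]$. So the bounds of $\xi_{k+1}$ lie in $[-\Delta,\Delta]$. The sector of $\Phi$ is therefore strictly inside $[\Sigma_1,\Sigma_2]$.

*Accuracy.* The map $T_s$ is odd, and
$$T_s'(\xi)=\alpha\Big[1-\tfrac12\operatorname{sech}^2\tfrac{K(s+\xi)}2-\tfrac12\operatorname{sech}^2\tfrac{K(s-\xi)}2\Big]\in[0,\alpha].$$
For $|\xi|\le s-\varepsilon'$, this derivative is at least $\alpha(1-4e^{-K\varepsilon'})$. Choose $K$ so large that $4Ne^{-K\varepsilon'}\le\varepsilon'$.

Fix $y$ and assume, by symmetry, that $X\ge0$. Since $X\le s+\varepsilon'$, the number $X'=\min\{X,(s-\varepsilon')^+\}$ is at least $X-2\varepsilon'$. The orbit of $\alpha^{-N}X'$ under $T_s$ stays in $[0,X']$ for $N$ steps. By monotonicity,
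$$X\ge\xi_N\ge X'(1-4e^{-K\varepsilon'})^N\ge X-3\varepsilon'.$$
Thus $|\xi_N-(2g-s)|\le4\varepsilon'$. As $|\xi_N|\le s\le1$, we get $\|\Phi-f\|\le5\varepsilon'/2<\varepsilon$.

*Realization.* Each step uses two tanh neurons and direct links from $y$ and $\xi_k$. Replace the links by carry neurons, which compute $h-\psi(\eta h)/\eta$. In the collected expressions, this only adds terms $\psi(\eta h)/\eta$ whose coefficients do not depend on $\eta$. By (13) and induction over the layers, their bounds are $O(\eta^2)$. Both strict conclusions therefore persist for small $\eta$. ∎

Theorem 5 is an existence result. It does not assert that dead-zone propagation is tighter on every given network.

## V. Example

We use the benchmark of [1], in which $\Gamma=[0,4.5]$, $B=\mathbf 1$, $C=\mathbf 1^\top$ and
$$\underline A_0=\begin{bmatrix}-8&2&1\\3&-10&2\\1&2&-8\end{bmatrix},\quad \overline A_0=\underline A_0+0.5\,\mathbf{11}^\top,\quad \underline A_1=3\,\mathbf{11}^\top,\quad \overline A_1=3.5\,\mathbf{11}^\top .$$
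The first condition in (3) says $\gamma_1\ge-3$. The second matrix in (3) is then Metzler with constant row sums $7+3\gamma_2$, so it is Hurwitz exactly when $\gamma_2<-7/3$. Passing the test thus requires $\gamma_2-\gamma_1<2/3$.

**C1) Zero biases.** Let $f(y)=-k(y)y$, where $k=2.4$ on $[0,1]$, $k=2.9$ on $[2,4.5]$, and $k$ is affine in between. Its true sector $[-2.9,-2.4]$ satisfies (3).

Apply Theorem 2(I) with $z=4.5$, $a=2/9$ and $b=4/9$, so that $\mu=9/14$. Every zero-bias tanh network that passes (3) with a propagated sector on $\Gamma$ obeys
$$|\Phi(2)/2-\Phi(1)|<\tfrac9{14}\cdot\tfrac23=\tfrac37 .$$
If $\Phi$ is within $0.04$ of $f$ at the two points $y=1$ and $y=2$, the left side is at least $0.44>3/7$. No choice of depth, width, weights or forward relaxation certifies such a network.

**C2) Arbitrary biases.** Rescale the target of Theorem 4(I) to the sector $[-2.9,-2.4]$. Passing (3) requires a price below $4/3$, while the lower bound at $\varepsilon=2^{-15}$ is $10/7$. Hence no tanh network within $6\times10^{-5}$ of this target passes with a propagated sector on $\Gamma$. The obstruction with biases is much milder, but it remains.

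**Dead-zone comparison.** By Theorem 5, both targets have arbitrarily accurate zero-bias approximants whose dead-zone sectors lie in $[-2.9,-2.4]$. These networks pass (3), so the failures above are due to the propagation alone.

## VI. Conclusion

Forward sector propagation has no universal approximation theorem for tanh networks. Its worst-case price at accuracy $\varepsilon<1/2$ is infinite with zero biases and of order $\log(1/\varepsilon)$ with biases, for all depths and all relaxations in Definition 1. Dead-zone propagation restores universal approximation while keeping the same Metzler/Hurwitz test. The leading constant of $\ln(1/\varepsilon)$ remains open; Theorem 4 places it between $1/(7\ln2)$ and $1$.
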